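# TiltFBO: Optimal Communication Complexity for Moreau Envelope Based Nonconvex Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Moreau envelope penalty allows federated bilevel optimization (FBO) with a nonconvex lower level to be treated with gradients alone. For this penalty, the MeFBO paper states a squared stationarity residual of order $T^{-1/2}$ after $T$ rounds. We determine the minimax rate in the same setting and for the same residual. The upper and lower bounds match, without logarithmic factors, in the number of rounds, the number of clients, the cohort size, the local work, the noise level and the penalty parameter $c$. If the lower-level objective is bounded below at the initial upper-level point, the effective horizon is $c^{2/3}T$ instead of $T$. If the upper-level objective is also bounded, it is $cT$. We further show that most of the client-sampling error acts as a linear tilt of the lower-level objective. Tolerating a tilt no larger than the feasibility error gives a faster rate, and we characterize this trade-off up to constants. The lower bounds hold for all randomized algorithms.

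## 1 Introduction

In FBO, a server and $n$ clients minimize an upper-level objective over the solutions of a lower-level problem, and both objectives are averages of private client functions. Early methods such as FedNest (Tarzanagh et al., 2022) and SimFBO (Yang et al., 2023) need a strongly convex lower level and second derivatives.

MeFBO [M] avoids both requirements through the Moreau envelope penalty of Gao et al. (2023) and Liu et al. (2024). It uses $P$ clients per round, $\tau$ local steps, and penalty parameters $c_t=\underline c(t+1)^p$ with $p<1/4$. Its main result, Theorem 3.4 of [M], states that the best expected squared residual in $T$ rounds is

$$\mathcal O\Big(\frac1P\Big(\frac1{\sqrt{\tau T}}+\frac{(n-P)\sqrt\tau}{n\sqrt T}+\frac1{T\tau^{1/4}}\Big)\Big).\tag{1}$$

This bound gains nothing from a large penalty, and its client-sampling term grows with $\tau$. We therefore ask:

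> How many rounds are necessary and sufficient for stationarity of the Moreau envelope penalty?

Three obstacles arise.

**The residual is scaled by the penalty.** The upper-level gradient enters with weight $1/c$. A useful bound on the squared residual must lie below $c^{-2}$, so its dependence on $c$ matters.

**There are two kinds of noise.** Client functions are smooth, so gradient differences reduce the sampling error. Individual samples need not be smooth, so the same differences accumulate oracle noise.

**The penalty has special structure.** Lower bounds for general nonconvex problems do not automatically apply to it.

### 1.1 Main contributions

Let $D=c^{-\alpha}$. Here $\alpha=0$ under the assumptions of [M] alone, and $\alpha=2/3$ or $1$ under the boundedness conditions of Assumption 3.2.

- We give a first-order method, TiltFBO, with the rates in Table 1. It also bounds the expected lower-level Moreau gap by $\mathcal O(D)$.
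- We prove matching lower bounds. They allow arbitrary messages, adaptive local queries and adaptive client selection.
- We determine the round complexity for every tolerated tilt of the lower level, from the accuracy level up to the feasibility level.

**Table 1.** Expected squared residual after $T$ rounds. The ranges of validity are given in Corollary 3.5.

| Method | Deterministic term | Oracle noise | Client sampling | Lower bound |
|---|---|---|---|---|
| MeFBO, as stated | $\frac1{PT\tau^{1/4}}$ | $\frac1{P\sqrt{\tau T}}$ | $\frac{(n-P)\sqrt\tau}{nP\sqrt T}$ | none |
| TiltFBO, same residual | $\frac DT$ | $\sigma\sqrt{\frac D{P\tau T}}$ | $\min\{\frac{D\sqrt n}{PT},\frac{D^{2/3}}{(PT)^{2/3}}\}$ | matching |
| TiltFBO, tilt of order $\sqrt D$ | $\frac DT$ | $\sigma\sqrt{\frac D{P\tau T}}$ | $\min\{\frac{D\sqrt n}{PT},\frac{D}{(PT)^{2/3}}\}$ | matching |

The factor $1/P$ in the first row cannot hold uniformly in $P$ for any algorithm (Section 3.2).

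### 1.2 Related work

The reformulation, the residual and the descent–ascent directions come from Liu et al. (2024) and [M], which are the closest works. Ma et al. (2026) study this penalty over decentralized networks. Zhang et al. (2026) treat federated problems under a Polyak–Łojasiewicz condition, Lipschitz Hessians and mean-square smoothness. Alcantara et al. (2026) give deterministic KKT guarantees for a relaxed Moreau-gap constraint under a constraint qualification. We assume none of these conditions.

Starting a penalty method near feasibility is a standard device; see, for example, Lin et al. (2022). Our estimator uses recursive differences (Nguyen et al., 2017; Fang et al., 2018), nested reference points (Zhou et al., 2018) and stored gradients (Defazio et al., 2014). Patel et al. (2022) give upper and lower communication bounds for single-level nonconvex problems.

Our lower bounds use the chains and radial clipping of Carmon et al. (2020) and the probabilistic revelation of Arjevani et al. (2023). Spreading each hidden direction over all clients is the *dense weak hiding* idea of Peng et al. (2026), who used it for single-level finite sums.

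The additions here are the tilt analysis, an embedding of hard chains into the Moreau gap, and a two-scale chain whose hidden directions lie in the lower-level variable.

## 2 Proposed Approach

Let $X,Y$ be closed convex sets and write $z=(x,y)$. Let $F=\sum_iw_if_i$ and $G=\sum_iw_ig_i$, with $\sum_iw_i=1$. The problem is

$$\min_{z\in X\times Y}F(z)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{Y}G(x,\cdot).$$

### 2.1 A tilted Moreau envelope reformulation

For a *tilt* $e\in\mathbb R^{d_y}$, define

$$H_e(z)=\max_{\theta\in Y}\Big\{G(x,y)-G(x,\theta)+\langle e,y-\theta\rangle-\frac{\|\theta-y\|^2}{2\gamma}\Big\},$$

and let $\theta_e(z)$ be the maximizer. This is the Moreau gap of $G+\langle e,y\rangle$. With $\underline F=\inf_{X\times Y}F$, put

$$\Phi_e=\frac{F-\underline F}c+H_e,\qquad R_c^e(z)=\operatorname{dist}^2\big(0,\nabla\Phi_e(z)+\mathcal N_{X\times Y}(z)\big).$$

The residual of [M] is $R_c:=R^0_c$.

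For $u=(x,y,\theta)$, define $b_i(u)=\nabla_yg_i(x,\theta)$ and

$$A_i(u)=\begin{pmatrix}c^{-1}\nabla_xf_i(z)+\nabla_xg_i(z)-\nabla_xg_i(x,\theta)\\ c^{-1}\nabla_yf_i(z)+\nabla_yg_i(z)+(\theta-y)/\gamma\\ b_i(u)+(\theta-y)/\gamma\end{pmatrix}.$$

Let $Je=(0,e,e)$ and $\bar A_i=A_i-Jb_i$. Dropping the index $i$ denotes the weighted mean. The method rests on two facts.

**(I)** The descent–ascent field of the tilted problem is $A+Je$. If we estimate $A=\bar A+Jb$ by its two parts, an error in $b$ is therefore exactly a tilt. Moreover, $\Phi_e\ge0$ on $X\times Y$ for every $e$.

**(II)** We have $\|\bar A_i(u)\|=\mathcal O(1/c+\|y-\theta\|)$. Near feasibility, the other part has small variance across clients.

### 2.2 Proposed algorithm

**Client responses.** A client is asked for a vector $\phi_i$. This is $A_i$, $\bar A_i$ or $b_i$ at one point, or a difference of such values at two points. The client averages $\tau$ samples of each gradient involved and returns an unbiased estimate $\tilde\phi_i$. This takes at most $6\tau$ oracle calls.

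**Aggregation.** The server uses two routines.

- $\mathrm{Est}(\phi,m)$ spends one round obtaining the response $\phi^\circ$ of a uniformly random client. It then runs $\lceil m/P\rceil$ rounds. It returns $\phi^\circ$ plus the average of $nw_i(\tilde\phi_i-\phi^\circ)$ over the responses in these rounds.
- $\mathrm{Tab}(\phi,m)$ keeps a table $(\phi_i^{\rm old})$ and returns $\sum_iw_i\phi_i^{\rm old}+\mathrm{Est}(\phi-\phi^{\rm old},m)$. It then overwrites the entry of each contacted client by that client's latest estimate of $\phi_i$.

**Parameters.** Given an accuracy $\eta$ and a tilt tolerance $\rho$, set

$$s^2=\frac{\sigma^2}\tau,\qquad \omega=\frac\eta\rho\min\Big\{\sqrt n,\frac1\rho\Big\}.$$

Let $K$ be the least power of $16$ with $K\ge D/\eta^2$. Let $q$ be the least power of $4$ with $q\ge\min\{\sqrt n,\sqrt K\}$. Let $Q$ be the least power of $2$ with $Q\ge\max\{q,\omega\rho^2/\eta^2\}$. Finally, let

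$$W=M(q+s^2/\eta^2+\omega).$$

Here $M\ge1$ is a large constant, and the step size $\lambda$ below is a small constant.

A table is initialized at $u^0$. All entries are first set to the response of one random client, and are then overwritten by the responses from $\lceil WK/P\rceil$ rounds.

---

**Algorithm 1: TiltFBO**

**Warm start.** If $\alpha=0$, take $z^0=z^{\rm in}$. Otherwise, obtain $z^0$ by running the main loop from $z^{\rm in}$ on an auxiliary problem. That problem has $X=\{x^{\rm in}\}$, upper-level functions $g_i(x^{\rm in},\cdot)$ and zero lower-level functions. Its parameters $(c,D,\eta,\rho)$ are $(1,1,\sqrt D,\sqrt D)$.

**Main loop.** Set $u^0=(z^0,y^0)$. For $k=0,\dots,K-1$:

1. If $q\nmid k$, let $k'<k$ be the largest multiple of $\sqrt q$ below $k$. Set $v^k=v^{k'}+\mathrm{Est}(A(u^k)-A(u^{k'}),m_k)$, where $m_k=W\sqrt q$ if $\sqrt q\mid k$, and $m_k=W$ otherwise.
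2. If $q\mid k$ and $n\le K$, set $v^k=\mathrm{Tab}(A(u^k),Wq)$.
3. If $q\mid k$ and $n>K$, set $v^k=\mathrm{Est}(\bar A(u^k),Wq)+J\hat b^k$, where
$$\hat b^k=\begin{cases}\hat b^{k-q}+\mathrm{Est}(b(u^k)-b(u^{k-q}),Wq),&Q\nmid k,\\ \mathrm{Tab}(b(u^k),WQ),&Q\mid k,\ WQ\ge n,\\ \mathrm{Est}(b(u^k),WQ),&Q\mid k,\ WQ<n.\end{cases}$$
4. Set $z^{k+1}=\mathrm{Proj}_{X\times Y}(z^k-\lambda v^k_z)$ and $\theta^{k+1}=\mathrm{Proj}_Y(\theta^k-\gamma v_\theta^k)$.

**Output** $\hat z=z^{k+1}$ for an independent uniform $k\in\{0,\dots,K-1\}$.

---

## 3 Theoretical Investigation

### 3.1 Assumptions

The first assumption collects the conditions of [M], with a common variance bound.

**Assumption 3.1.**

(i) Each $f_i$ is $C^2$, $L_f$-Lipschitz and $L_1$-smooth, and $\underline F>-\infty$.

(ii) Each $g_i$ is $C^2$, $L_2$-smooth and $L_g$-Lipschitz in $x$. Also $\sum_iw_i\|\nabla_yg_i-\nabla_yG\|^2\le\Delta^2$ everywhere.

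(iii) Stochastic gradients are unbiased and have variance at most $\sigma^2$.

(iv) $0<\beta_{\min}\le nw_i\le\beta_{\max}$ and $0<\gamma<1/(2L_2)$.

**Assumption 3.2.** The problem and the initial point $z^{\rm in}\in X\times Y$ belong to one of three nested classes.

- Class $\alpha=0$: $F(z^{\rm in})-\underline F\le\Delta_0$ and $H_0(z^{\rm in})\le\Delta_0$.
- Class $\alpha=2/3$: in addition, $G(z^{\rm in})-\inf_YG(x^{\rm in},\cdot)\le\Delta_0$.
- Class $\alpha=1$: in addition, $\sup_YF(x^{\rm in},\cdot)-\underline F\le\Delta_0$.

The first class only names a constant implicit in (1). The second condition holds for some $\Delta_0$ whenever the lower-level problem has a solution at $x^{\rm in}$. The third holds, for example, when $Y$ is bounded.

We fix positive values of $L_f,L_g,L_1,L_2,\Delta,\Delta_0,\gamma,\beta_{\min},\beta_{\max}$. Constants may depend on these, but not on $n,P,\tau,\sigma,c,\eta,\rho,T$ or the dimensions.

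**Communication model.** In each round the server sends messages to $P$ clients. Each makes at most $6\tau$ adaptive oracle calls and replies. A call draws a fresh sample and evaluates its gradient at one or two points. After each round the server may announce a point of $X\times Y$. This model contains MeFBO.

For the upper bound, cohorts are independent uniform $P$-subsets. For the lower bound, the server may choose them.

### 3.2 Convergence results and complexity analysis

For $c\ge1$ and $D=c^{-\alpha}$, define

$$\mathcal T(\eta,\rho)=\frac D{\eta^2}\left[1+\frac{\sigma^2}{P\tau\eta^2}+\frac1P\min\Big\{\sqrt n,\frac{\sqrt D}\eta\Big\}+\frac\eta{P\rho}\min\Big\{\sqrt n,\frac1\rho\Big\}\right].\tag{2}$$

**Theorem 3.3 (Upper bound).** *Let Assumptions 3.1 and 3.2 hold, with $0<\eta\le1/c$ and $\eta\le\rho\le\sqrt D$. Algorithm 1 uses at most $C\,\mathcal T(\eta,\rho)$ rounds, and there is a random vector $\hat e$ such that*

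$$\mathbb ER_c^{\hat e}(\hat z)\le C\eta^2,\qquad \mathbb E\|\hat e\|^2\le C\rho^2,\qquad \mathbb E[H_{\hat e}(\hat z)+H_0(\hat z)]\le CD.$$

*For $\rho=\eta$, also $\mathbb ER_c(\hat z)\le C\eta^2$.*

**Theorem 3.4 (Lower bound).** *There is a constant $\kappa_0\in(0,1)$ with the following property. Let $n\ge2$, $0<\eta\le\kappa_0/c$ and $\eta\le\rho\le\kappa_0\sqrt D$. Consider any randomized algorithm that uses $T\le\kappa_0\mathcal T(\eta,\rho)$ rounds. There is an instance of class $\alpha$ satisfying Assumption 3.1 on which, with probability at least $1/2$, every announced point $z$ satisfies*

$$R_{c'}^e(z)>16\eta^2\qquad\text{for all }0<c'\le c\text{ and }\|e\|\le4\rho.$$

By Markov's inequality, such an algorithm cannot guarantee both $\mathbb ER_c^{\hat e}\le\eta^2$ and $\mathbb E\|\hat e\|^2\le\rho^2$. Rescaling $\eta$ and $\rho$ by a common constant in Theorem 3.3 gives both guarantees. Thus (2) is the minimax round complexity.

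**Corollary 3.5.** *Let $n\ge2$ and*

$$\mathcal R=\frac DT+\sigma\sqrt{\frac D{P\tau T}}+\min\Big\{\frac{D\sqrt n}{PT},\Big(\frac D{PT}\Big)^{2/3}\Big\}.$$

*(i) If $c^2\mathcal R$ is below a sufficiently small constant, the minimax value of $\mathbb ER_c$ after $T$ rounds is $\Theta(\mathcal R)$.*

*(ii) If tilts with $\mathbb E\|\hat e\|^2\le\kappa_0^2D$ are allowed, the same statement holds with $(D/(PT))^{2/3}$ replaced by $D/(PT)^{2/3}$.*

**Comparison with (1).** Take $c\asymp T^p$ with $0<p<1/4$, and fix $P,\tau,\sigma$. The condition in (i) holds for large $T$. The residual is $\mathcal O(T^{-(1+\alpha p)/2})$, and its client-sampling part is $\mathcal O(T^{-2(1+\alpha p)/3})$ uniformly in $n$. Both are $T^{-1/2}$ in (1). Increasing $\tau$ never worsens our bound.

**The dependence on $P$.** For $P=n$ and $\tau=1$, (1) reads $\mathcal O(1/(n\sqrt T))$. Theorem 3.4 with $\alpha=0$ gives $\Omega(1/T)$ for every $n\ge2$, simultaneously for all iterates. So the constant in (1) must depend on $P$. Indeed, the initial Lyapunov value in Eq. (34) of [M] carries no factor $1/P$.

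**What a tilted certificate means.** Suppose $Y=\mathbb R^{d_y}$ and let $\theta=\theta_e(z)$. Optimality of $\theta$ gives

$$c\nabla\Phi_e(z)=\nabla F(z)+\Big(\int_0^1\nabla^2_{zy}G(x,\theta+t(y-\theta))\,dt\Big)c(y-\theta),\qquad \|\nabla_yG(z)\|\le C\|y-\theta\|+\|e\|.$$

This is an approximate KKT system for minimizing $F$ subject to $\nabla_yG=0$, with the Hessian averaged over a segment of mean-square length $\mathcal O(D)$. The tilt appears explicitly only in the feasibility bound. Every $\rho\le\sqrt D$ therefore gives this system with errors of the same order.

**An example.** Take $\alpha=1$, $c=\epsilon^{-2}$ and $\eta=\epsilon^3$, so that both KKT errors are $\mathcal O(\epsilon)$. For every $n$, the number of rounds is

$$\mathcal O\Big(\epsilon^{-4}+\frac{\sigma^2\epsilon^{-10}}{P\tau}+\frac{\epsilon^{-7}}P\Big).$$

With a tilt, $\epsilon^{-7}$ becomes $\epsilon^{-6}$. A $T^{-1/2}$ rate needs order $\epsilon^{-12}$ rounds to reach the same residual.

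## 4 Conclusion

We have determined the round complexity of Moreau penalty stationarity in nonconvex FBO, and the saving obtained by tolerating a lower-level tilt. The lower bounds use high dimension and concern penalty parameters up to $c$. They do not cover other notions of bilevel stationarity. We have not optimized the dependence on the constants fixed in Section 3.1.

# Appendix

## A Proofs

### A.1 Notation

The constant $C$ may change from line to line. For a family of vectors, let $\operatorname{Var}(\phi)=\sum_iw_i\|\phi_i-\sum_jw_j\phi_j\|^2$. The Lyapunov function is a tilted version of the one in [M]:

$$V_e(u)=\Phi_e(z)+\|\theta-\theta_e(z)\|^2\ge0.$$

### A.2 Proof sketch

**Step 1.** For a fixed tilt, each step decreases $V_e$ up to the estimation error. Changing the tilt has a controlled cost.

**Step 2.** Both costs are small multiples of the quantities being bounded, so they can be absorbed. The warm start makes the initial value $\mathcal O(D)$.

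**Step 3.** For the lower bound, a scalar lower-level variable stores a Moreau gap of order $D$ and activates a hard chain. A small residual then requires finding every hidden direction of that chain.

### A.3 Preliminary lemmas

**Lemma A.1.** *The following hold on $X\times Y\times Y$.*

*(a) $\theta_e(z)$ and $\nabla\Phi_e(z)=A_z(z,\theta_e(z))+(0,e)$ are $C$-Lipschitz in $(z,e)$. In particular, $R_c\le2R_c^e+C\|e\|^2$.*

*(b) $\|y-\theta_e(z)\|^2\le4\gamma H_e(z)$ and $H_0(z)\le\gamma\operatorname{dist}^2(0,\nabla_yG(z)+\mathcal N_Y(y))$.*

*(c) For $t\in(0,1]$, $V_{e'}(u)\le(1+t)V_e(u)+C\|e'-e\|^2/t$.*

*(d) For every $e$, $\operatorname{Var}(\bar A(u))\le C(c^{-2}+V_e(u))$.*

*Proof.* The point $\theta_e(z)$ is the fixed point of the $\tfrac12$-contraction

$$\theta\mapsto\mathrm{Proj}_Y\big(y-\gamma(\nabla_yG(x,\theta)+e)\big),\tag{3}$$

which is Lipschitz in $(z,e)$. Danskin's formula gives the gradient, and (a) follows.

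The function maximized in $H_e$ is $1/(2\gamma)$-strongly concave and vanishes at $\theta=y$. Strong concavity at the maximizer gives the first bound in (b). Strong concavity at $y$ gives the second.

Strong concavity at the maximizer also gives

$$H_{e'}\le H_e+\|e'-e\|\,\|y-\theta_e\|+\gamma\|e'-e\|^2.$$

With (a) and (b), this yields $V_{e'}\le V_e+C\sqrt{V_e}\|e'-e\|+C\|e'-e\|^2$. Young's inequality proves (c).

Finally, $\operatorname{Var}(\bar A)\le C(\operatorname{Var}(\nabla f)/c^2+\|y-\theta\|^2)$, and $\|y-\theta\|^2\le CV_e$ by (b). ∎

**Lemma A.2 (Descent).** *Let $u^+$ result from step 4 with $v=A(u)+Je+\delta$. For a small enough constant $\lambda$,*

$$V_e(u^+)+C^{-1}\big(\|u^+-u\|^2+R_c^e(z^+)\big)\le V_e(u)+C\|\delta\|^2.$$

*Proof.* Put $d=\|\theta-\theta_e(z)\|$. The update of $\theta$ is (3) with an error $\gamma\delta_\theta$ inside the projection. Hence $\|\theta^+-\theta_e(z)\|\le d/2+\gamma\|\delta\|$, and

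$$\|\theta^+-\theta_e(z^+)\|^2\le d^2/2+C\|\delta\|^2+C\|z^+-z\|^2.$$

We have $\|v_z-\nabla\Phi_e(z)\|\le C(d+\|\delta\|)$. Smoothness and the projection inequality give

$$\Phi_e(z^+)\le\Phi_e(z)-\Big(\frac1{2\lambda}-C\Big)\|z^+-z\|^2+C\lambda(d^2+\|\delta\|^2).$$

For small $\lambda$, adding these bounds yields

$$V_e(u^+)\le V_e(u)-\|z^+-z\|^2-d^2/4+C\|\delta\|^2.$$

Also $\|\theta^+-\theta\|\le\frac32d+\gamma\|\delta\|$. Since $(z-z^+)/\lambda-v_z\in\mathcal N_{X\times Y}(z^+)$, we have $\sqrt{R_c^e(z^+)}\le C(\|z^+-z\|+d+\|\delta\|)$. The claim follows. ∎

**Lemma A.3.** *Given the past, $\mathrm{Est}(\phi,m)$ is unbiased and has mean-square error at most $C(\operatorname{Var}(\phi)+s^2)/m$.*

*Proof.* Each response has variance at most $Cs^2$. Given $\phi^\circ$, the estimator is unbiased. Sampling without replacement does not increase the variance of a mean, and the rounds are independent. So the error is at most

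$$\frac{\beta_{\max}}m\sum_iw_i\,\mathbb E\|\tilde\phi_i-\phi^\circ\|^2.$$

Since $1/n\le w_i/\beta_{\min}$, the mean-square distance of $\phi^\circ$ from the weighted mean is at most $C(\operatorname{Var}(\phi)+s^2)$. ∎

### A.4 Convergence analysis

**Proposition A.4.** *Assume 3.1, with its Lipschitz conditions on $f_i$ and $g_i$ replaced by $\operatorname{Var}(\nabla f)\le C$. Let $1/c\le D\le1$, $\eta\le D$ and $\eta\le\rho\le\sqrt D$. Suppose $z^0$ has a finite second moment and $\mathbb E\Phi_0(z^0)\le CD$. Then the main loop satisfies all conclusions of Theorem 3.3, and $\mathbb E\|\hat z-z^0\|^2\le CKD$.*

*Proof.* Since $\omega\rho^2/\eta^2\le1/\eta\le K$, we have $q\mid Q\mid K$. If $n>K$, then $q=\sqrt K$.

If $n\le K$, set $e^k=0$. Otherwise set $e^k=\hat b^k-b(u^k)$ at multiples of $q$, and keep it constant until the next multiple. Put $e^{-1}=0$ and $\delta^k=v^k-A(u^k)-Je^k$. Define

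$$S=\sum_{k<K}\mathbb E\|u^{k+1}-u^k\|^2,\qquad \Xi=\max_{k<K}\mathbb EV_{e^k}(u^k)+S+K\eta^2,\qquad \mathcal E(l)=\frac{\Xi+Ks^2/l^2}W.$$

These are finite, by induction using the Lipschitz bounds and the finite variances. Constants in Steps a–c do not depend on $M$.

**Step a. Errors of individual calls.** We claim that each sequence of calls made at multiples of $l$ with batch size $Wl$ has total mean-square error at most $C\mathcal E(l)$. By Cauchy–Schwarz,

$$\sum_j\mathbb E\|u^{(j+1)l}-u^{jl}\|^2\le lS.$$

Together with Lemma A.3, this proves the claim for differences with $l=\sqrt q$ or $l=q$.

*Calls on $\bar A$.* Here $K=q^2$ and $c^{-2}\le D\le K\eta^2$. By Lemma A.1(d), the total error is at most

$$\frac Kq\cdot\frac{C(\Xi+s^2)}{Wq}=C\mathcal E(q).$$

*Calls on $b$ with $WQ<n$.* If $\sqrt n\rho<1$, then $WQ\ge\omega^2\rho^2/\eta^2=n$. So in this case $\sqrt n\rho\ge1$, which gives $Q\eta\ge1$. The total error is at most $CK(1+s^2)/(WQ^2)\le C\mathcal E(Q)$.

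*Table calls.* Here $Wl\ge n$; in step 2 this follows from $Wq\ge q^2\ge n$. A call therefore misses a given client with probability at most $\exp(-1)$. Let

$$E_j=\mathbb E\sum_iw_i\|\phi_i(u^{jl})-\phi_i^{\rm old}\|^2$$

be the table error just before call $j$. Then

$$E_{j+1}\le2\exp(-1)E_j+Cs^2+C\,\mathbb E\|u^{(j+1)l}-u^{jl}\|^2.$$

Since $\theta^0=y^0$, both $\operatorname{Var}(A(u^0))$ and $\operatorname{Var}(b(u^0))$ are bounded. The initialization misses a client with probability at most $\exp(-K/l)\le(l/K)^2\le l^2\eta^2$. Hence $E_0\le C(l^2\eta^2+s^2)$. Summing the recursion gives

$$\sum_jE_j\le C(lS+l^2\eta^2+Ks^2/l).$$

Lemma A.3 and $l\le K$ now prove the claim.

**Step b. Accumulated errors.** Errors of distinct calls are orthogonal martingale differences. The vector $\delta^k$ is the sum of:

- the error of the latest call on $A$ or $\bar A$ in step 2 or 3;
- the errors of the subsequent calls of size $W\sqrt q$;
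- at most one error of a call of size $W$.

Errors of the first two kinds affect at most $q$ indices each. Those of the last kind affect one index each and total at most $C(qS+Ks^2)/W$. Therefore

$$\sum_k\mathbb E\|\delta^k\|^2\le C\,\frac{q\Xi+Ks^2}W\le\frac{C\Xi}M.\tag{4}$$

If $n>K$, then $e^k$ is the sum of the errors in the calls on $b$ and its differences since the latest multiple of $Q$. At multiples of $Q$, use $\|e^k-e^{k-1}\|^2\le2\|e^k\|^2+2\|e^{k-1}\|^2$. Since $\mathcal E(Q)\le\mathcal E(q)$ and $K/q=q$,

$$\frac Kq\sum_k\mathbb E\|e^k-e^{k-1}\|^2\le Cq\mathcal E(q)\le\frac{C\Xi}M,\qquad \frac1K\sum_k\mathbb E\|e^k\|^2\le\frac{CQ(\Xi+s^2)}{KW}.\tag{5}$$

For $n\le K$, both left-hand sides vanish.

**Step c. Absorbing the errors.** Apply Lemma A.2 at every step. Apply Lemma A.1(c) with $t=q/K$ at the $K/q$ multiples of $q$. The product of the factors $1+t$ is at most $3$. Also $\mathbb EV_0(u^0)\le CD$ by Lemma A.1(b). Unrolling the recursion and using (4) and (5),

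$$\Xi+\sum_k\mathbb ER_c^{e^k}(z^{k+1})\le CD+\frac{C\Xi}M.$$

For a large constant $M$, the left-hand side is at most $CD$.

**Step d. Conclusions.** Let $\hat e=e^k$ for the output index $k$. Then $\mathbb ER_c^{\hat e}(\hat z)\le CD/K\le C\eta^2$.

We have $\Xi\le CK\eta^2$, $Q\le\min\{K,2W\rho^2/\eta^2\}$ and $s^2\le W\eta^2$. So (5) gives $\mathbb E\|\hat e\|^2\le C\rho^2$.

Lemma A.2 gives $\mathbb EV_{e^k}(u^{k+1})\le CD$. With Lemma A.1(c), this bounds both Moreau gaps. Lemma A.1(a) gives the statement for $\rho=\eta$. The displacement satisfies $\mathbb E\|\hat z-z^0\|^2\le KS\le CKD$.

There are $\mathcal O(K)$ calls, with total batch size $\mathcal O(WK)$ including the table initialization. They take $\mathcal O(K+WK/P)=\mathcal O(\mathcal T)$ rounds. ∎

**Proof of Theorem 3.3.** For $\alpha=0$, Proposition A.4 applies directly.

Otherwise, apply it first to the auxiliary problem. That problem has initial gap at most $\Delta_0$ and gradient variance across clients at most $\Delta^2$. Its main loop has at most $16/D$ steps. We obtain

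$$\mathbb E\operatorname{dist}^2(0,\nabla_yG(z^0)+\mathcal N_Y(y^0))\le CD,\qquad \mathbb E\|y^0-y^{\rm in}\|^2\le C/D.$$

Lemma A.1(b) gives $\mathbb EH_0(z^0)\le CD$. For $\alpha=2/3$, Lipschitz continuity of $F$ gives

$$\mathbb E[F(z^0)-\underline F]/c\le CD^{-1/2}/c=CD.$$

For $\alpha=1$, this quantity is at most $\Delta_0/c=\Delta_0D$. So Proposition A.4 applies to the main run.

The warm start takes

$$\mathcal O\Big(\frac1D\Big[1+\frac{\sigma^2}{P\tau D}+\frac1P\min\{\sqrt n,D^{-1/2}\}\Big]\Big)$$

rounds. This is $\mathcal O(\mathcal T)$, because $\eta\le D\le1$. ∎

### A.5 Lower bound

We use equal weights and $z^{\rm in}=0$. We choose small constants $\kappa$, $\nu$ and $\kappa_0$, in this order. In this section $C$ is independent of all three, and $C_\kappa$ may depend on $\kappa$.

**Gates.** Fix a smooth nondecreasing $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. It is nonnegative with bounded second derivative, so $(\Gamma')^2\le C\Gamma$.

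Let $\psi:\mathbb R^{d_0}\to\mathbb R^{d_0}$ be a smooth, radial, $1$-Lipschitz map that is the identity on the unit ball and satisfies $\|\psi\|\le1.1$. We use a fixed, eventually constant radial profile, so its second derivative is bounded independently of $d_0$.

**Hidden directions.** Let $2\le B\le n$. Split the clients into groups $I_1,\dots,I_B$, each of size at least $n/(2B)$. For each stage $j=1,\dots,N$, independently draw a uniform orthonormal frame $o_{j1},\dots,o_{jB}$ in $\mathbb R^{d_0}$. Set

$$\xi_j=\frac1{\sqrt B}\sum_ko_{jk},\qquad a_{ij}=\frac n{|I_k|\sqrt B}\,o_{jk}\quad(i\in I_k).$$

Then $\|\xi_j\|=1$, $\frac1n\sum_ia_{ij}=\xi_j$ and $\|a_{ij}\|\le2\sqrt B$.

Let $\chi_j$ be unit vectors, specified below. For $x,v\in(\mathbb R^{d_0})^N$, set $\Gamma_0=1$ and

$$\Gamma_j=\Gamma(\langle\chi_j,\psi(x_j)\rangle),\qquad \pi_j=\Gamma_{j-1}\prod_{k=j}^N(1-\Gamma_k).$$

Define

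$$\mathcal H=\sum_{j=1}^N\Gamma_{j-1}\langle\xi_j,\psi(v_j)\rangle,\qquad \mathcal Z_a=\sum_{j=1}^N\pi_j\langle a_j,\psi(v_j)\rangle,\qquad \mathcal H_i=\mathcal H+\mathcal Z_{a_i-\xi}.$$

The mean of the $\mathcal H_i$ is $\mathcal H$.

**Lemma A.5.** *The value, gradient and Hessian of $\mathcal H$ have norms at most $CN$, $C\sqrt N$ and $C$, respectively. The same holds for $\sum_j\Gamma_{j-1}$. For $\mathcal Z_a$, all three are at most $C\max_j\|a_j\|$.*

*Proof.* In the first two functions, each summand has bounded derivatives and involves at most two blocks. Each block occurs in at most two summands. This gives the first two claims.

For $\mathcal Z_a$, consider $E=\sum_j\pi_j\beta_j$ with $|\beta_j|\le1$. Toss independent coins with success probabilities $\Gamma_0,\dots,\Gamma_N$. Then $\pi_j$ is the probability that the last success is at $j-1$. For $l<k$, put

$$U_l=\prod_{j>l}(1-\Gamma_j),\qquad U_{lk}=\prod_{j>l,\,j\ne k}(1-\Gamma_j).$$

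The function $E$ is multilinear in the $\Gamma_j$, with $|\partial_lE|\le2U_l$ and $|\partial_l\partial_kE|\le2U_{lk}$. Considering the last success, and then the last two successes, gives

$$\sum_l\Gamma_lU_l\le1,\qquad \sum_{l<k}\Gamma_l\Gamma_kU_{lk}\le1.$$

Since $\|\nabla\Gamma_l\|^2\le C\Gamma_l$, these inequalities bound $\|\nabla_xE\|$ and the Frobenius norm of the off-diagonal blocks of $\nabla_x^2E$. The diagonal blocks $\partial_lE\,\nabla^2\Gamma_l$ are bounded too.

Both $\mathcal Z_a$ and its derivative in any unit $v$-direction have the form $E$, up to a factor $C\max_j\|a_j\|$. Its Hessian in $v$ is block diagonal with bounded blocks. This covers all the required derivatives. ∎

**The two instances.** Put $r_0=25\eta/\nu$. For the scale $r$ chosen below, let

$$\ell=r\sqrt B,\qquad N=\Big\lfloor\frac D{r_0\ell}\Big\rfloor,\qquad X=\{x:\|x_j\|\le\ell\text{ for all }j\}.$$

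From now on, the gates $\Gamma_j$ are evaluated at $x/\ell$.

*Instance I.* Take $r=r_0$, any $B$ with $\ell\le\sqrt D$, and $\chi_j=\xi_j$. There is no variable $y'$. Set $\tilde g_i=0$ and

$$h_i(x)=-\nu r_0\ell\Big[\mathcal H_i(x/\ell,x/\ell)+\sum_j\Gamma_{j-1}\Big].$$

*Instance II.* Take $r=25\rho/\nu^2$ and $B=\min\{n,\lfloor r^{-2}\rfloor\}$. We use this instance only when $\sqrt B\ge r/r_0$. In that case

$$\ell\le1,\qquad r_0/r\le\nu,\qquad \sqrt B\ge1/\nu,\qquad Nr^2\le1.$$

Draw the $\chi_j$ independently and uniformly from the sphere. Let $y'=(y_1,\dots,y_N)$ be unconstrained, and put

$$t_j=\ell\langle\chi_j,\psi(x_j/\ell)\rangle,\qquad \tilde\Gamma_j=\Gamma(\langle\xi_j,\psi(y_j/r)\rangle),\qquad \varphi(t)=\int_0^t(1-\Gamma(|t'|))\,dt'.$$

Set

$$h_i=-\nu r_0\sum_j\big[t_j-(1-\tilde\Gamma_j)\,r_0\varphi(t_j/r_0)\big],\qquad \tilde g_i=\kappa\Big[\tfrac12\|y'\|^2-r\ell\,\mathcal H_i(x/\ell,y'/\ell)\Big].$$

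Here $y_j$ must find $\xi_j$ at the short scale $r$. This reveals $\chi_j$, along which $x_j$ must move at the long scale $\ell$ before stage $j+1$ becomes visible.

For small $\kappa_0$ we have $r\le1$ and $r_0\le D/4$, so $N\ge4$. Lemma A.5 for Instance I, and blockwise differentiation for Instance II, give

$$|h_i|\le C_1\nu D,\qquad \|\nabla h_i\|\le C_1\nu\sqrt D,\qquad \|\nabla^2h_i\|\le C_1\nu,\tag{6}$$

with an absolute constant $C_1$. Lemma A.5 also bounds $\|\nabla^2\tilde g_i\|$, $\|\nabla_x\tilde g_i\|$ and $\|\nabla(\tilde g_i-\tilde g)\|$ by $C\kappa$.

**The embedding.** Let $\mu=\kappa\sqrt D$, $\Lambda=cD\ge1$ and $\bar y=\gamma\mu/4$, with $\kappa\gamma\le1/6$. The lower-level variable is $y=(y_0,y')$, where $y_0\in[-2\Lambda,\bar y]$. Define

$$f_i=-\kappa y_0,\qquad g_i=\frac\mu{2\Lambda}(y_0+\Lambda)^2+\Gamma(y_0/\bar y)\,(h_i-C_1\nu D)+\tilde g_i.\tag{7}$$

**Lemma A.6.** *With exact gradients, (7) satisfies Assumption 3.1 and belongs to class $\alpha$.*

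*Proof.* By (6), the middle term of $g_i$ has gradient and Hessian of norm at most $C_\kappa\nu\le\kappa$. So the smoothness, Lipschitz and heterogeneity constants in Assumption 3.1 are all at most $C\kappa$.

We have $F(0)-\underline F=\kappa\bar y$, and Lemma A.1(b) gives $H_0(0)\le\gamma(\mu^2+\kappa^2r^2)$.

At $x=0$, only $\Gamma_0$ is nonzero. Hence

$$G(0)-\inf_YG(0,\cdot)\le\tfrac12\kappa cD^{3/2}+2C_1\nu D+C\kappa,$$

which is at most $C\kappa$ when $\alpha\ge2/3$.

The range of $F$ on $X\times Y$ is at most $3\kappa\Lambda$, which equals $3\kappa$ when $\alpha=1$. A small $\kappa$ meets all the prescribed bounds. ∎

Call a point *$j$-closed* if:

- in Instance I, $\langle\xi_j,\psi(x_j/\ell)\rangle<0.8$;
- in Instance II, $\langle\xi_j,\psi(y_j/r)\rangle<0.8$ and $|t_j|<0.8r_0$.

**Lemma A.7.** *If $z\in X\times Y$ is $N$-closed, $0<c'\le c$ and $\|e\|\le4\rho$, then $R^e_{c'}(z)>16\eta^2$.*

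*Proof.* Suppose $R_{c'}^e(z)\le16\eta^2$, and form $\Phi_e$ with penalty $c'$.

**The proximal point.** First omit the middle term of (7). The proximal problem then separates into $\theta_0$ and $\theta'$.

For small $\kappa_0$ we have $|e_0|\le\mu/4$. So the tilted scalar quadratic has its minimizer in $[-\frac54\Lambda,-\frac34\Lambda]$. Its unconstrained proximal point lies between that minimizer and $y_0$, and is therefore feasible. It satisfies

$$y_0-\theta_0=\frac{\gamma\,(\mu(1+y_0/\Lambda)+e_0)}{1+\gamma\mu/\Lambda}\le3\gamma\mu.$$

If $y_0\ge0$, this difference is at least $3\gamma\mu/8\ge\bar y$. Hence $\theta_0\le0$ in all cases.

The omitted term vanishes near this point. So the point also solves the full proximal problem, which is strongly convex. It follows that

$$\nabla_yG(x,\theta)+e=(y-\theta)/\gamma,\qquad \nabla\Phi_e(z)=\nabla F/c'+\nabla G(x,y)-\nabla G(x,\theta).\tag{8}$$

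**The scalar variable.** Since $h\le C_1\nu D$ and $\mu^2/\Lambda=\kappa^2/c$,

$$\partial_{y_0}\Phi_e\le-\frac\kappa c+\frac{3\gamma\kappa^2}c\le-\frac\kappa{2c}<-4\eta.$$

The residual bound forces $y_0=\bar y$. Therefore

$$\nabla_{(x,y')}\Phi_e=\nabla h(x,y')+\nabla\tilde g(x,y')-\nabla\tilde g(x,\theta').\tag{9}$$

**The first unfinished stage.** Since $z$ is $N$-closed, there is a first index $j$ with $\langle\chi_j,x_j\rangle<0.9\ell$. Then $\Gamma_{j-1}=1$. The normal cone of the ball at $x_j$ is $\{0\}$ or the ray through $x_j$. Its distance from $\chi_j$ is at least $\sqrt{1-0.9^2}>0.4$.

In Instance I,

$$\nabla_{x_j}h=-25\eta\Big[1+\mathbf 1_{j<N}\,\Gamma'(\langle\xi_j,x_j\rangle/\ell)\big(1+\langle\xi_{j+1},x_{j+1}\rangle/\ell\big)\Big]\xi_j.$$

The bracket is at least $1$. So this block has residual at least $10\eta$, a contradiction.

In Instance II, the Hessian of $r\ell\,\mathcal H(\cdot/\ell)$ has norm at most $C/\sqrt B\le1/2$. Thus $\tilde g$ is $\kappa/2$-strongly convex in each $y_k$, and it is separable in these blocks. Also $\|\nabla_{y_k}h\|\le C\nu r_0^2/r\le\eta$. Since $y'$ is unconstrained, (9) gives, for every $k$,

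$$\frac\kappa2\|y_k-\theta_k\|\le\|\nabla_{y_k}\tilde g(x,y')-\nabla_{y_k}\tilde g(x,\theta')\|\le5\eta.\tag{10}$$

By (8) and (10), $\|\nabla_{y_j}\tilde g(x,y')\|\le C_\kappa\rho$. Since $\Gamma_{j-1}=1$ and $r\le\ell$, this gradient vanishes at $y_j=r\xi_j$. Strong convexity gives $\|y_j-r\xi_j\|\le C_\kappa\rho\le r/10$ for small $\nu$.

Hence $\tilde\Gamma_j=1$ and $\nabla_{x_j}h=-25\eta\chi_j$. The gradient $\nabla_{x_j}\tilde g$ depends on $y'$ only through $y_{j+1}$, and it is $\kappa/2$-Lipschitz in that block. By (10), the remaining terms of (9) in block $x_j$ have norm at most $5\eta$. This block has residual at least $10\eta-5\eta>4\eta$, again a contradiction. ∎

**A noisy oracle.** For $p_0\in(0,1]$, let each call draw $\zeta\sim\mathrm{Bernoulli}(p_0)$ and replace every $a_{ij}$ by $\zeta a_{ij}/p_0$. This oracle is unbiased. It is exact when $p_0=1$.

**Lemma A.8.** *Let $T_0=\max\{1,\lfloor B/(2P)\rfloor\}$, and suppose $T\min\{1,6P\tau p_0\}\le NT_0/8$. For large enough $d_0$, all announced points are $N$-closed with probability at least $1/2$.*

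*Proof.* Draw in advance a coin $\zeta$ for each of the $6P\tau$ possible calls in each round. Call a round *informative* if one of its coins equals $1$. Divide the rounds into phases, each ending with its $T_0$-th informative round.

By Markov's inequality, with probability at least $3/4$ there are at most $NT_0/2$ informative rounds. All rounds then lie in phases numbered at most $N/2+1<N$. Condition on such coins and on the randomness of the algorithm.

Suppose a point is $k$-closed for every $k\ge j$. Near it, $\pi_j=\Gamma_{j-1}$, so $\xi_j$ cancels from $\mathcal H_i$. All later terms vanish, and in Instance II so do the summands of $h$ with index at least $j$. The answer to a query there depends only on the earlier stages and on $\zeta a_{ij}$.

Define a virtual run that uses this truncated formula for *every* query in phase $j$. In that run, a query in phase $j$ depends on the earlier stages and on at most $B/2$ adaptively selected vectors of frame $j$:

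- If $B\ge2P$, the phase reveals at most $PT_0\le B/2$ vectors.
- Otherwise $T_0=1$. Only the last round of the phase can be informative, and during that round the querying client sees only its own vector.

Condition on this information. The known part of $\xi_j$ has norm at most $1/\sqrt2$. By rotational invariance, the remaining part is isotropic in a subspace of dimension at least $d_0-B$, and it has norm at most $1$. The vectors $\xi_k$ with $k>j$ are independent of the query. So are the $\chi_k$ with $k\ge j$ in Instance II.

Since $1.1/\sqrt2<0.78$, Chebyshev's inequality shows that the query is $k$-closed for every $k\ge j$ with probability tending to $1$ as $d_0\to\infty$. This holds uniformly over algorithms. The announced points of the virtual run are independent of stage $N$, so they are likewise $N$-closed with probability tending to $1$.

There are at most $12P\tau T$ query points and $T$ announced points. For large $d_0$, all these events hold together with probability at least $3/4$. On their intersection, induction over the queries shows that the real and virtual runs coincide. The overall probability is at least $9/16$. ∎

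### A.6 Complexity analysis

**Proof of Theorem 3.4.** Average over the hidden directions in Lemma A.8 and apply Lemmas A.6 and A.7. This gives a fixed hard instance whenever the oracle variance is at most $\sigma^2$ and

$$T\le\frac{NT_0}{8\min\{1,6P\tau p_0\}}.\tag{11}$$

Note that $T_0\ge\max\{1,B/(4P)\}$. We match each term of (2), with implied constants that may now depend on $\kappa$ and $\nu$.

*First and second terms.* Use Instance I with $B=2$, so that $N\asymp D/\eta^2$. The oracle error is $\zeta/p_0-1$ times the gradient of

$$-\nu r_0\ell\,\Gamma(y_0/\bar y)\,\mathcal Z_{a_i}(x/\ell,x/\ell).$$

By Lemma A.5, that gradient has norm at most $C\nu r_0(1+r_0/\bar y)\le C_2\eta$ for a constant $C_2$. Take

$$p_0=\frac{C_2^2\eta^2}{C_2^2\eta^2+\sigma^2}.$$

The variance is then at most $\sigma^2$. The right-hand side of (11) is at least a constant times

$$\frac D{\eta^2}\Big(1+\frac{\sigma^2}{P\tau\eta^2}\Big).$$

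*Third term.* Use Instance I with $p_0=1$ and $B=\min\{n,\lfloor D/r_0^2\rfloor\}$. Then

$$\frac{NB}P\asymp\frac D{P\eta^2}\min\Big\{\sqrt n,\frac{\sqrt D}\eta\Big\}.$$

*Fourth term.* For the parameters of Instance II, $\sqrt B\,r_0/r\asymp\omega$. If $\sqrt B<r/r_0$, the fourth term is at most a constant times the first. Otherwise, use Instance II with $p_0=1$, for which

$$\frac{NB}P\asymp\frac{D\sqrt B}{Pr_0r}\asymp\frac{D\omega}{P\eta^2}.$$

The largest of the four terms is at least $\mathcal T/4$. Decreasing $\kappa_0$ completes the proof. ∎

**Proof of Corollary 3.5.** For $\rho=\eta$,

$$\mathcal T\asymp\frac D{\eta^2}+\frac{D\sigma^2}{P\tau\eta^4}+\frac DP\min\Big\{\frac{\sqrt n}{\eta^2},\frac1{\eta^3}\Big\}.$$

Apply Theorem 3.3 with $\eta^2$ a large constant multiple of $\mathcal R$. Apply Theorem 3.4 with $\eta^2$ a small constant multiple of $\mathcal R$. The condition on $c^2\mathcal R$ makes both choices admissible, which proves (i).

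For $\rho\asymp\sqrt D$, we have $\omega\le\eta/\rho^2\le C$, so the fourth term of (2) is absorbed by the first. The last entry $1/\eta^3$ in the display above becomes $\sqrt D/\eta^3$. The same argument, with $\rho$ a sufficiently small multiple of $\sqrt D$ in Theorem 3.3 and $\rho=\kappa_0\sqrt D$ in Theorem 3.4, proves (ii). ∎
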